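# Optimal bounded-influence R-estimators from convex rank dispersions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Wiens (1992) found the best scores for Jaeckel's regression estimator under a bound on the influence of the response. The influence of the regressors remains unbounded. We bound both, while still minimizing a convex rank dispersion. Assuming finite Fisher information and a strictly feasible bound, we show that: (a) for strongly unimodal errors, symmetric or not, our estimator has the least asymptotic variance among all regular asymptotically linear estimators obeying the bound, provided that one contrast is estimated or that the design and bound are symmetric; (b) without strong unimodality, the construction is optimal among regular, linearizable minimizers of rank dispersions, in simple regression and for designs and bounds invariant under signed permutations; (c) in a certain three-sample layout no such minimizer attains the optimum of (a); (d) at the normal law, separating the influence into a design weight and a score raises the least variance by a factor whose supremum over designs is π/2.

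*Keywords:* B-robustness, convex dispersion, influence function, leverage, R-estimation.

## 1. Introduction

In the linear model

$$y_i=\theta_0+x_i^T\theta+e_i,\qquad 1\le i\le n,\quad \theta\in\mathbb R^d,\tag{1.1}$$

Jaeckel's (1972) estimate minimizes $\sum J(R_i/(n+1))r_i$. Here $r_i=y_i-x_i^T\theta$ has rank $R_i$, and $J$ is nondecreasing and centred. For strongly unimodal errors, Wang and Wiens (1992, Theorem 1) found the $J$ with the least asymptotic variance under a bound on the influence of $y$. As they observe, no choice of $J$ bounds the influence of $x$.

We therefore enlarge the class of criteria. Call $D:\mathbb R^n\to\mathbb R$ a *rank dispersion* if

(i) $D$ is convex, and is unchanged when a constant is added to all its arguments;

(ii) $D$ is linear on each of the $n!$ cones on which the ordering of its arguments is fixed.

Minimizing $D(r_1,\dots,r_n)$ over $\theta$ requires no preliminary fit and no estimate of scale or intercept. With $\rho_\tau(v)=v(\tau-1\{v<0\})$, our dispersions are

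$$D(r)=\int\min_m\sum_{i\in N(u)}\rho_{\tau(u)}(r_i-m)\,du .\tag{1.2}$$

Each quantile level $\tau(u)$ has its own set $N(u)$ of design points. Taking all points at every level gives Jaeckel's dispersion. Our main contribution is a choice of these sets for which the minimizer is optimal even among estimators that use neither ranks nor convexity.

Sievers (1983) and Naranjo and Hettmansperger (1994) weight the Wilcoxon dispersion, obtaining influence functions of the product form $k(x)J(t)$. Chang et al. (1999) also use weights from an initial fit. Wiens and Zhou (1994) optimize weights and scores in estimating equations based on signed ranks. Among M-estimators the optimum is the Hampel–Krasker estimator (Hampel et al., 1986, Chapter 6), but estimators of that type can have inconsistent slopes under asymmetric errors (Carroll and Welsh, 1988). Shen (1995) treats Hampel's problem in general semiparametric models, without a convexity requirement. Feng et al. (2024) find the best convex loss without an influence bound, and we borrow their concave majorant. For the link between rank and composite quantile criteria see Tu et al. (2026).

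Section 2 formulates three problems, and Section 3 solves them under the restrictions stated in the abstract. Section 4 measures the gain over product forms.

## 2. Optimality criteria

The regressors $x_i=x_{ni}$ are non-random, with $\sum x_i=0$. We assume that their empirical measure converges weakly to $\xi$, and that

$$C_n=n^{-1}\sum x_ix_i^T\to C=\int xx^Td\xi,$$

with $C$ positive definite. Then $\delta_n=\max|x_i|/\sqrt n\to0$. We fix, on one probability space, a vector $X\sim\xi$ and indices $i_n$ uniform on $\{1,\dots,n\}$, with $E|x_{i_n}-X|^2\to0$.

Let $\mathcal F$ be the class of d.f.'s $F$ with an absolutely continuous density $f$ and finite Fisher information $I(F)$. Put

$$\phi_F(t)=-\frac{f'}{f}(F^{-1}(t)),\qquad w_F(t)=f(F^{-1}(t))=-\int_0^t\phi_F .$$

The errors are i.i.d., with model d.f. $G\in\mathcal F$, and $\phi=\phi_G$. Strong unimodality means that $\phi$ is nondecreasing. When the errors have d.f. $F$ we write $U_i=F(e_i)$.

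Let $e^h$ have entries $e_i-x_i^Th/\sqrt n$. For $F\in\mathcal F$, the log-likelihood ratio of the law of $e^h$ to that of $e$ is

$$-n^{-1/2}\sum x_i^Th\,\phi_F(U_i)-\tfrac12I(F)h^TCh+o_P(1).$$

Hence these laws are contiguous and Le Cam's third lemma applies (Hájek and Šidák, 1967, Chapter VI).

We estimate $L\theta$, where $L$ is $q\times d$ of rank $q$. Norms $\|\cdot\|$ and inner products are those of $L^2(d\xi\,dt)$. An array of functions $\psi_{ni}(t)$, each with integral zero, *converges to* $\psi(x,t)$ if $E\int|\psi_{ni_n}(t)-\psi(X,t)|^2dt\to0$. A statistic has *kernel* $\psi$ if it equals

$$n^{-1/2}\sum\psi_{ni}(U_i)+o_P(1)$$

for such an array. An estimator $T_n$ has *influence function* $\psi$ if $\sqrt n(T_n-L\theta)$ has kernel $\psi$ under $G$. It is then asymptotically normal, with total variance $\|\psi\|^2$. Define

$$M_F(\psi)=\iint\psi(x,t)\,x^T\phi_F(t)\,d\xi\,dt,\qquad M=M_G .$$

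Such an estimator is *regular* if its limit law is unchanged when $\theta$ becomes $\theta+h/\sqrt n$, and when the density $g$ becomes $g\,(1+k(G)/\sqrt n)$ with $k$ bounded and $\int k=0$. By the third lemma, this is equivalent to

$$M(\psi)=L,\qquad \int\psi(x,t)\,d\xi=0\quad\text{a.e.}\tag{2.1}$$

For example, Jaeckel's estimator is regular, with $\psi=C^{-1}xJ(t)/\int J\phi$.

We impose the bound $|\psi(x,t)|\le b(x)$ a.e., where $b\ge0$ is continuous and $b(x)=O(1+|x|)$. A constant $b$ bounds the influence of both $x$ and $y$. The constraint of Wang and Wiens corresponds to $b(x)\propto|C^{-1}x|$. Put

$$\mathcal K=\Big\{\psi:\ |\psi|\le b,\ \int\psi\,dt=0,\ \int\psi\,d\xi=0\Big\},\qquad \kappa=\min_m\int|\phi-m| .$$

We assume that

$$\kappa\min_m\int b(x)|Ax-m|\,d\xi>\operatorname{tr}(A^TL)\quad\text{for every }q\times d\text{ matrix }A\ne0.\tag{2.2}$$

The proof of Lemma 1 shows that the left side is the support function of $M(\mathcal K)$. Thus the weak inequality is necessary for any regular estimator to obey the bound, and (2.2) says that $L$ is interior to $M(\mathcal K)$.

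For a rank dispersion $D_n$ let $Z_n=\sum x_i\,\partial D_n/\partial r_i$, with ties broken by index. This is a rank statistic. Let $\mathcal R$ be the class of regular estimators of $\theta$ which minimize a rank dispersion and are *linearizable*, in that

$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\Gamma_nZ_n(e)+o_P(1)\tag{2.3}$$

under $G$, for non-random $\Gamma_n$ with $\Gamma_n$ and $\Gamma_n^{-1}$ bounded. Our problems are these.

**(Q1)** For strongly unimodal $G$, find a rank dispersion whose minimizer makes $L\hat\theta$ optimal among all regular estimators with $|\psi|\le b$.

**(Q2)** For arbitrary $G\in\mathcal F$, minimize $\|\psi\|^2$ over $\mathcal R$ subject to $|\psi|\le b$.

**(Q3)** Decide whether, for $q=d$, the optimum in (Q1) is always attained in $\mathcal R$.

## 3. Solutions to the problems

### Two lemmas

Part (a) of the first lemma is Hampel's lemma for this model (compare Shen, 1995), and we claim no novelty for it. The lemma holds for any non-constant $\phi\in L^2$, with $M$ and $\kappa$ defined from that function.

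**Lemma 1.** *Assume* (2.2).

(a) *For some $A$, the projection $\psi_0$ of $Ax\phi(t)$ onto $\mathcal K$ satisfies $M(\psi_0)=L$. If $\psi\in\mathcal K$ and $\operatorname{tr}(A^TM(\psi))\ge\operatorname{tr}(A^TL)$, in particular if $M(\psi)=L$, then*

$$\|\psi\|^2\ge\|\psi_0\|^2+\|\psi-\psi_0\|^2.\tag{3.1}$$

(b) *Let $n^{-1}\sum|\tilde x_i-x_i|^2\to0$, and let $\phi_n\to\phi$ in $L^2$, with $\phi_n$ constant on the blocks $((j-1)/n,j/n]$. For large $n$, part* (a) *applies to $\phi_n$ and the empirical measure of the $\tilde x_i$. The resulting matrices $A_n$ are bounded. The solutions $\psi_{ni}$ are constant on the blocks and converge to $\psi_0$.*

**Proof.** (a) For $\psi\in\mathcal K$ and constants $m,m'$,

$$\operatorname{tr}(A^TM(\psi))=\langle\psi,(Ax-m)(\phi-m')\rangle .$$

This is at most the left side $\sigma(A)$ of (2.2). Equality holds when $m,m'$ are the minimizers and $\psi=b(x)\operatorname{sign}(Ax-m)\operatorname{sign}(\phi-m')$. Here $\operatorname{sign}v=v/|v|$. The first-order conditions for $m,m'$ allow the values at zero to be chosen in the unit ball so that both factors are centred. Thus $\sigma$ is the support function of $M(\mathcal K)$.

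The function

$$\Lambda(A)=\max_{\psi\in\mathcal K}\big\{\langle\psi,Ax\phi\rangle-\tfrac12\|\psi\|^2\big\}-\operatorname{tr}(A^TL)$$

is convex. The maximum is attained at the projection $\psi_A$ of $Ax\phi$, and the gradient is $M(\psi_A)-L$. Also $\Lambda(0)=0$ and

$$\Lambda(A)\ge\sigma(A)-\operatorname{tr}(A^TL)-\tfrac12\int b^2d\xi,\tag{3.2}$$

which tends to infinity with $|A|$. So $\Lambda$ has a minimizer $A$, and we take $\psi_0=\psi_A$. The projection inequality gives

$$\langle\psi-\psi_0,\psi_0\rangle\ge\langle\psi-\psi_0,Ax\phi\rangle\ge0,$$

which is (3.1).

(b) Put $X_n=\tilde x_{i_n}$, $\beta_n=b(X_n)$ and $\beta=b(X)$. Then $X_n\to X$ and $\beta_n\to\beta$ in $L^2$. Regard the constraint sets $\mathcal K_n,\mathcal K$ as sets of doubly centred functions of $(\omega,t)$, bounded by $\beta_n,\beta$. Conditional expectation shows that this changes neither the projections nor the support functions, and that the $n$th solution is constant on the blocks.

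Let $\beta s\in\mathcal K$, with $|s|\le1$ and $s=0$ where $\beta=0$. Put

$$m_n(t)=\frac{E[\beta_ns(t)]}{E\beta_n},\qquad \eta_n=\frac{E|\beta_n-\beta|}{\min(E\beta_n,E\beta)} .$$

Then $|m_n|\le\eta_n\to0$, and $\beta_n(s-m_n)/(1+\eta_n)\in\mathcal K_n$. The same construction works in the other direction, so $\mathcal K_n\to\mathcal K$ in Hausdorff distance.

The support functions therefore converge uniformly on $|A|=1$. So (2.2) holds for large $n$ with a uniform margin, and (3.2) bounds $A_n$. Along a subsequence with $A_n\to A'$, the projections converge to $\psi_{A'}$, and $M(\psi_{A'})=L$. By (3.1), $\psi_{A'}=\psi_0$. □

Now let $\phi_n$ be nondecreasing, constant on the blocks and convergent in $L^2$, with

$$\delta_n\sup\phi_n^2\to0.\tag{3.3}$$

In (1.2) let $\tau(u)$ be the length of $\{t:\phi_n(t)\le u\}$. All integrals in $u$ run over $[\min\phi_n,\max\phi_n)$. Let the sets $N(u)$ be non-random and piecewise constant, with finitely many pieces. Write $\bar x(u)$ for the mean of the $x_i$ over $N(u)$; empty sets contribute zero. Define

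$$\chi_{ni}(t)=\int1\{i\in N(u)\}\,(x_i-\bar x(u))\,(\tau(u)-1\{t\le\tau(u)\})\,du,$$

$$Q_n(u)=n^{-1}\sum_{i\in N(u)}(x_i-\bar x(u))(x_i-\bar x(u))^T,\qquad Y_n=n^{-1/2}\sum\chi_{ni}(U_i),$$

$$H_n(F)=\int w_F(\tau(u))Q_n(u)\,du=n^{-1}\sum_i\int\chi_{ni}(t)\,x_i^T\phi_F(t)\,dt .\tag{3.4}$$

**Lemma 2.** *The function* (1.2) *is a rank dispersion. Under any $F\in\mathcal F$, $Y_n=O_P(1)$, $H_n(F)$ is bounded, and for each $h$*

$$n^{-1/2}Z_n(e^h)=Y_n-H_n(F)h+o_P(1).\tag{3.5}$$

*If $H_n(F)^{-1}$ is bounded, every minimizer satisfies $\sqrt n(\hat\theta-\theta)=H_n(F)^{-1}Y_n+o_P(1)$. The same holds for a fixed positive combination of two such dispersions, with $Y_n$ and $H_n$ combined accordingly.*

**Proof.** Fix $u$. Let $\nu=|N(u)|$, and let $R_i$ be the rank within $N(u)$. The integrand of (1.2) is the maximum of $\sum_{N(u)}s_ir_i$ over $s_i\in[\tau-1,\tau]$ with $\sum s_i=0$. This is attained at

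$$s_i=\tau-\min\{1,(\nu\tau-R_i+1)_+\},$$

which proves the first claim.

Let $B$ count the $i\in N(u)$ with $U_i\le\tau$. At $r=e$, the differences $\Delta_i=s_i-(\tau-1\{U_i\le\tau\})$ depend only on $R_i$ and $B$. They have a common sign, are at most one in modulus, and sum to $B-\nu\tau$. The ranks are uniform and independent of $B$. With $P=\sum_{N(u)}|x_i|^2$ and $\nu\ge2$, the variance formula for a linear rank statistic gives

$$E\Big|\sum_{N(u)}(x_i-\bar x)\Delta_i\Big|^2\le\frac{P}{\nu-1}E|B-\nu\tau|\le\frac P{\sqrt\nu}\le n\delta_n(\operatorname{tr}C_n)^{1/2}.$$

The last step uses $P\le n\operatorname{tr}C_n$ and $P\le\nu n\delta_n^2$. For $\nu\le1$ the sum vanishes. By Minkowski's inequality and (3.3),

$$n^{-1/2}Z_n(e^h)=\int Y_n(u,h)\,du+o_P(1)\tag{3.6}$$

for $h=0$, where

$$Y_n(u,h)=n^{-1/2}\sum_{N(u)}(x_i-\bar x)(\tau-1\{F(e_i^h)\le\tau\}).$$

Contiguity extends (3.6) to every $h$.

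Since $f$ is bounded and uniformly continuous, $Y_n(u,h)-Y_n(u,0)$ has mean $-w_F(\tau(u))Q_n(u)h+o(1)$ and variance $O(\delta_n)$, uniformly in $u$. This gives the required expansion over

$$S=\{u:\ |u|\le K,\ \gamma\le\tau(u)\le1-\gamma\}.$$

For any set $T$ of levels, the Cauchy–Schwarz inequality in $i$ gives

$$E\Big|\int_TY_n(u,0)\,du\Big|^2\le\operatorname{tr}C_n\int_T\!\int_T\big(\tau(u)\wedge\tau(v)-\tau(u)\tau(v)\big)\,du\,dv.\tag{3.7}$$

Over all levels the double integral is the variance of $\phi_n$. Over $T=\{|u|>K\}$ it is at most $\zeta=\int(|\phi_n|-K)_+^2$. Also $\int_Tw_F(\tau(u))\,du\le(\zeta I(F))^{1/2}$, because $w_F(\tau)$ is the covariance of $1\{U>\tau\}$ and $\phi_F(U)$. Taking $K$ large and then $\gamma$ small, we conclude:

(∗) The contributions of $S^c$ to $Y_n$, in mean square, and to $H_n(F)$ can be made arbitrarily small, uniformly in large $n$.

By contiguity the contribution of $S^c$ to (3.6) is also small in probability. This proves (3.5) and the boundedness claims.

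The convex function $h\mapsto D(e^h)$ has subgradient $-n^{-1/2}Z_n(e^h)$. Upper and lower Riemann sums along a segment give

$$D(e^h)-D(e)=-h^TY_n+\tfrac12h^TH_n(F)h+o_P(1).$$

If convex random functions have such a pointwise expansion, with $Y_n=O_P(1)$ and $H_n\to H$ positive definite, their minimizers equal $H^{-1}Y_n+o_P(1)$ (Hjort and Pollard, 1993). Apply this along subsequences. For a combination of dispersions, add the expansions. □

### Solution to problem (Q1)

We treat two cases:

(i) $q=1$, with any design;

(ii) $\xi$ is symmetric about $0$ and $b$ is even, with any $q$.

In case (i) put $\tilde x_i=x_i$. In case (ii) choose an involution $\pi$ of the indices minimizing $\sum|x_i+x_{\pi(i)}|^2$, and put $\tilde x_i=(x_i-x_{\pi(i)})/2$. Then $n^{-1}\sum|\tilde x_i-x_i|^2\to0$. To see this, partition a large ball symmetrically into small cells with $\xi$-null boundaries. Pair points in opposite cells as far as possible, and leave the others fixed. Outside the central cell only $o(n)$ points of the ball remain unpaired, and uniform integrability of $|x|^2$ controls the points outside the ball.

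Write $[v]_b$ for the projection of $v$ onto the ball of radius $b$. Let $\phi_n$ be the block average of $\phi$, clipped at $\pm\delta_n^{-1/4}$, so that (3.3) holds. Solve the finite problem in Lemma 1(b), and put $z_i=A_n\tilde x_i$, $b_i=b(\tilde x_i)$. Zero is feasible and lies in the relative interior of the product of the balls, so Lagrange multipliers exist:

$$\psi_{ni}(t)=[z_i\phi_n(t)-a_i-c(t)]_{b_i}.\tag{3.8}$$

Conversely, any doubly centred array of this form is the projection.

In case (ii) we take $c=0$ and $a_i=\alpha_iz_i$, where the scalar $\alpha_i=\alpha_{\pi(i)}$ solves $\int[z_i(\phi_n-\alpha_i)]_{b_i}dt=0$. This array is doubly centred because $z_{\pi(i)}=-z_i$.

For every real $u$, let $(p_i(u))_i$ be the Euclidean projection of $(uz_i-a_i)_i$ onto $\{p:|p_i|\le b_i,\ \sum p_i=0\}$. Let $D_n$ be (1.2) with

$$N(u)=\{i:\ |p_i(u)|<b_i\}.\tag{3.9}$$

Thus a point is used exactly at those levels at which its influence is not clipped. Let $D_n^0$ be (1.2) with all points used at every level.

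**Theorem 1.** *Let $G\in\mathcal F$ be strongly unimodal, and assume* (2.2) *and either* (i) *or* (ii). *There are constants $\varepsilon_n\ge0$, tending to zero, such that for any minimizer $\hat\theta$ of $D_n+\varepsilon_nD_n^0$, the estimator $L\hat\theta$ is regular with influence function $\psi_0$. It therefore has the least total asymptotic variance among all regular estimators with $|\psi|\le b$.*

*If $q=d$, we may take $\varepsilon_n=0$. Then $\hat\theta\in\mathcal R$, and $\hat\theta$ is $\sqrt n$-consistent under every $F\in\mathcal F$ with $w_F>0$ on $(0,1)$.*

**Proof.** The key fact is that $p$ is continuous and piecewise linear, with

$$p_i'(u)=1\{i\in N(u)\}\,(z_i-\bar z(u)),\tag{3.10}$$

where $\bar z(u)$ is the mean over $N(u)$.

In case (i), $p$ is the projection of a line onto a polytope, so it has finitely many linear pieces. On the interior of a piece, each $p_i$ is either constantly $\pm b_i$ or strictly between these values. Those of the second kind equal $uz_i-a_i-\ell(u)$, with a common $\ell$. Since $\sum p_i'=0$, we get $\ell'=\bar z(u)$.

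In case (ii), $p_i(u)=[z_i(u-\alpha_i)]_{b_i}$. The set $N(u)$ is invariant under $\pi$, so $\bar z(u)=0$, and (3.10) again follows.

By (3.8), $\psi_{ni}(t)=p_i(\phi_n(t))$. Integrating $p_i'$ up to $\phi_n(t)$, and subtracting the mean in $t$, gives

$$\psi_{ni}(t)=\int p_i'(u)\,(\tau(u)-1\{t\le\tau(u)\})\,du .$$

By (3.10), this is $A_n\chi_{ni}(t)$ with $\tilde x$ in place of $x$. Inequality (3.7), applied to $x-\tilde x$, shows that the replacement is negligible in mean square. Lemma 1(b) and (3.4) now give

$$A_n\chi_{ni}\ \text{converges to}\ \psi_0,\qquad A_nH_n\to M(\psi_0)=L,\tag{3.11}$$

where $H_n=H_n(G)$.

Suppose that $q=d$. Since $A_n$ is bounded and $L$ is invertible, $H_n^{-1}$ is bounded. Lemma 2 gives

$$\sqrt n\,L(\hat\theta-\theta)=A_nY_n+o_P(1),\tag{3.12}$$

which has kernel $\psi_0$. Regularity follows from (2.1), and (2.3) holds with $\Gamma_n=H_n^{-1}$. If $w_F>0$ on $(0,1)$, then $w_F(\tau(u))$ is at least a positive multiple of $w_G(\tau(u))$ on $S$. By (∗), $H_n(F)^{-1}$ is bounded, and Lemma 2 gives $\sqrt n$-consistency.

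If $q<d$, then $H_n$ may degenerate. Let $Y_n^0,H_n^0$ belong to $D_n^0$, so that $H_n^0\to I(G)C$. Fix $\varepsilon>0$ and put $\Omega=H_n+\varepsilon H_n^0$. By Lemma 2, the normalized error of a minimizer of $D_n+\varepsilon D_n^0$ is

$$\hat h=\Omega^{-1}(Y_n+\varepsilon Y_n^0)+o_P(1).$$

By (3.11),

$$L\hat h=A_nY_n+\varepsilon A_n(Y_n^0-H_n^0\hat h)+o_P(1).$$

The matrix $\varepsilon\Omega^{-1}$ is bounded uniformly in $\varepsilon$ and large $n$. So it suffices to show that $\varepsilon\Omega^{-1}Y_n$ is small with $\varepsilon$. By (∗), we need only consider the part $Y_n^S$ coming from $S$. Strong unimodality makes $w_G$ positive on $[\gamma,1-\gamma]$, so

$$\operatorname{Cov}Y_n^S\le2K\int_SQ_n(u)\,du\le K'H_n\le K'\Omega,$$

with $K'$ depending only on $K,\gamma,G$. Hence

$$E|\varepsilon\Omega^{-1}Y_n^S|^2\le K'\varepsilon^2\operatorname{tr}\Omega^{-1}=O(\varepsilon).$$

A diagonal choice of $\varepsilon_n\to0$ yields (3.12). In all cases optimality is (3.1). □

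**Remark.** The sets (3.9) do not involve the responses. The integral (1.2) is a finite sum, so its minimization is a linear program. The term $\varepsilon_nD_n^0$ can be omitted whenever $H_n^{-1}$ is bounded.

**Example 1.** Take $d=1$, $L=1$ and $b(x)=\beta|x|/C$. Since $\int|x||x-m|\,d\xi\ge C$, with equality at $m=0$, condition (2.2) reads

$$\beta>1/\kappa=1/\big(2g(G^{-1}(\tfrac12))\big).$$

The solution is

$$\psi_0=C^{-1}xJ_0(t),\qquad J_0=[\lambda(\phi-\alpha)]_\beta,$$

with $\lambda,\alpha$ chosen so that $\int J_0=0$ and $\int J_0\phi=1$. Indeed this function is doubly centred and of the form (3.8). For symmetric $G$ we have $\alpha=0$, and $J_0$ is the score function of Wang and Wiens. Their problem does not depend on the design, so their Theorem 1, apart from its limiting sign-score case, is this special case of ours.

**Example 2.** Let $\xi$ and $G$ be symmetric, $b$ constant and $L=I_d$. Then $\psi_0=[Ax\phi(t)]_b$, the Hampel–Krasker influence function, and

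$$N(u)=\{i:\ |u|\,|A_n\tilde x_i|<b\}.$$

Points of high leverage are used only at central quantiles. For strongly unimodal $G$, the Hampel–Krasker variance is thus attained by a rank dispersion, with no estimate of scale.

### Solution to problem (Q2)

Convexity restricts the influence function as follows.

**Lemma 3.** *Let $\hat\theta\in\mathcal R$ have influence function $\psi$. There is a positive definite $B$ such that*

$$K_w=-B\iint\psi(x,t)\,x^Tw'(t)\,d\xi\,dt$$

*is symmetric and positive semidefinite for every absolutely continuous $w\ge0$ with $w(0)=w(1)=0$ and $w'\in L^2$.*

**Proof.** Pass to a subsequence on which $\Gamma_n^{-1}\to B$, an invertible matrix. The rank statistic $n^{-1/2}Z_n(e)$ has kernel $B\psi$ under $G$, and hence under every $F\in\mathcal F$. By the third lemma, $W_n(h)=n^{-1/2}Z_n(e^h)$ has a normal limit with mean $-BM_F(\psi)h$.

Since $-W_n$ is a subgradient of a convex function,

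$$\sum_j(h_{j+1}-h_j)^TW_n(h_j)\ge0$$

for every finite cycle $h_1,\dots,h_k,h_{k+1}=h_1$. Take a joint weak limit along a further subsequence, and then take expectations. This shows that $h\mapsto BM_F(\psi)h$ is cyclically monotone. A linear map has this property only if it is symmetric and positive semidefinite (Rockafellar, 1970, Section 24). Taking $F=G$ shows that $B$ is positive definite.

Given $w$, put $v=w+\varepsilon t(1-t)$ and define $F^{-1}(t)=\int_{1/2}^tds/v(s)$. Then $f=v(F)$, so $F\in\mathcal F$ and $\phi_F=-v'$. Let $\varepsilon\to0$. □

Following Feng et al. (2024), let $w^*$ be the least concave majorant of $w_G$, and put $\phi^*=-(w^*)'$. This function is nondecreasing. It is the average of $\phi$ on each component of $\{w^*>w_G\}$, and equals $\phi$ almost everywhere else.

**Theorem 2.** *Let $G\in\mathcal F$ and $L=I_d$, and assume* (2.2) *with $\phi^*$ in place of $\phi$. Suppose that $d=1$, or that $\xi$ and $b$ are invariant under permutations and sign changes of the coordinates. Construct $\psi^*$ as in Lemma 1, and $D_n$ as in* (3.9)*, using $\phi^*$ in place of $\phi$. Then any minimizer of $D_n$ belongs to $\mathcal R$ and has influence function $\psi^*$. Every member of $\mathcal R$ with $|\psi|\le b$ satisfies*

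$$\|\psi\|^2\ge\|\psi^*\|^2+\|\psi-\psi^*\|^2 .$$

**Proof.** Write $M^*$ for $M$ computed with $\phi^*$. Averaging in $t$ over the components of $\{w^*>w_G\}$ preserves $\mathcal K$ and $M^*$, and does not increase the norm. By uniqueness, $\psi^*$ is constant in $t$ on each component. Hence $M(\psi^*)=M^*(\psi^*)=I_d$. So (3.11) holds with $\psi^*$, and the argument for $q=d$ in Theorem 1 proves the first assertion.

We may take $A=\lambda I_d$ in Lemma 1. For $d>1$, the convex function $\Lambda$ is invariant under $A\mapsto OAO^T$ for signed permutation matrices $O$, so we can average a minimizer over this group. The projection inequality at $0\in\mathcal K$ gives $\lambda d\ge\|\psi^*\|^2>0$.

For a competitor $\psi$, apply Lemma 3 with $w=w^*-w_G$. Then

$$\operatorname{tr}M^*(\psi)=d+\operatorname{tr}(B^{-1}K_w)\ge d,$$

and Lemma 1(a) completes the proof. □

**Remark.** With the bound of Example 1, the optimal scores become $[\lambda(\phi^*-\alpha)]_\beta$. This removes strong unimodality from the original problem of Wang and Wiens.

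### Solution to problem (Q3)

The answer is negative, so the symmetry in case (ii) cannot simply be dropped.

**Theorem 3.** *Let $G$ be standard normal and $b=1$. Let the design put equal numbers of points at the vertices $v_1,v_2,v_3$ of an acute scalene triangle with centroid $0$. There is an invertible $L$, satisfying* (2.2)*, such that $L\hat\theta$ has influence function $\psi_0$ for no $\hat\theta\in\mathcal R$.*

**Proof.** Let $(p_j(u))$ be the projection of $(uv_j)$ onto $\{p:|p_j|\le1,\ \sum p_j=0\}$. It is odd in $u$, so $\psi_0(v_j,t)=p_j(\phi(t))$ is the projection of $x\phi$ onto $\mathcal K$. Put $L=M(\psi_0)$.

For $u\ne0$ we have $p_j=u\omega_j(v_j-\mu)$, with weights $\omega_j>0$ and a common $\mu$. Therefore

$$m(u)=\tfrac13\sum p_j(u)v_j^T=\tfrac u3\sum\omega_j(v_j-\mu)(v_j-\mu)^T$$

is symmetric, and $L=\int m(\phi)\phi$ is positive definite. No clipping occurs near $u=0$. Perturbing $\psi_0$ there by a small matrix multiple of $x\phi$ shows that $L$ is interior to $M(\mathcal K)$, which is (2.2).

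Let $v_1$ be the vertex farthest from $0$. Put $u_1=1/|v_1|$ and $a=v_2-v_3$. We note three facts.

1. For $0\le u\le u_1$ we have $p_j=uv_j$, so $m'=C$.
2. Just above $u_1$ we have $p_1=v_1/|v_1|$ and $p_{2,3}=(-p_1\pm ua)/2$, so $m'=aa^T/6$.
3. For large $u$, $p_1(u)$ is not parallel to $v_1$.

To prove the third, note that limit points of $p(u)$ as $u\to\infty$ maximize $\sum p_j^Tv_j$. Let $v_0$ be the Fermat point, from which the unit vectors to the vertices sum to zero. Since $\sum p_j^Tv_j=\sum p_j^T(v_j-v_0)$, these unit vectors are the unique maximizer. The line $v_1v_0$ bisects the angle $v_2v_0v_3$. If it were a median, the triangle would be isosceles. This proves the fact.

Choose $h$ with $v_1^Th=2$ and $v_2^Th=v_3^Th=-1$. Then $m(u)h=p_1(u)$, $Ch=v_1$ and $a^Th=0$. By the three facts, the increments of $m$ span all symmetric $2\times2$ matrices.

Suppose that $\hat\theta\in\mathcal R$ has influence function $L^{-1}\psi_0$. In Lemma 3 let $w$ approach the indicator of an interval. Then $BL^{-1}(m(u')-m(u))$ is symmetric for all $u,u'$. So $BL^{-1}$ is a scalar multiple of the identity, and the scalar is positive.

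As $s$ increases, $e^{sh}$ moves the first sample down relative to the other two. When $e_i$ passes below $e_j$, the gradient of a rank dispersion changes by a nonnegative multiple of the $j$th unit vector minus the $i$th. Hence $Z_n(e)-Z_n(e^h)$ lies almost surely in the cone $V$ generated by $v_1-v_2$ and $v_1-v_3$.

Taking limits and means as in Lemma 3 gives $-\int p_1(\phi(t))w'(t)\,dt\in V$ for all admissible $w$. Thus $p_1(u)-p_1(u_1)\in V$ for $u>u_1$. Every nonzero element of $V$ has positive inner product with $v_1$. Since $|p_1(u)|\le1$, this forces $p_1(u)=v_1/|v_1|$ for all $u>u_1$, contradicting the third fact. □

We have not identified the best member of $\mathcal R$ for such designs. Theorem 1 still applies to each contrast separately.

## 4. An efficiency study

Let $V_0=\|\psi_0\|^2$. Let $V_1$ be the infimum of $\|\psi\|^2$ over products $\psi=k(x)J(t)\in\mathcal K$, with $J$ scalar and $M(\psi)=L$. Then $V_1$ is a lower bound for Jaeckel's estimators and the design-weighted Wilcoxon estimators that obey the bound, however their scores and weights are chosen.

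**Theorem 4.** *Under* (2.2), *$V_1/V_0\le I(G)/\kappa^2$. If $\phi$ differs a.e. from its median, this constant is the supremum over symmetric four-point designs with $d=1$ and $L=b=1$.*

**Proof.** Let $m$ be a median of $\phi$, and let $s=\operatorname{sign}(\phi-m)$, centred as in Lemma 1. Put

$$k(x)=\kappa^{-1}\int\psi_0(x,t)\phi(t)\,dt=\kappa^{-1}\int\psi_0(x,t)(\phi(t)-m)\,dt .$$

Then $|k|\le b$, $ks\in\mathcal K$ and $M(ks)=L$. By the Cauchy–Schwarz inequality, $\|ks\|^2\le I(G)V_0/\kappa^2$.

For sharpness, let a symmetric $\xi$ put mass $\varepsilon^3$ on $|x|=(1-\varepsilon^2)/(\kappa\varepsilon^3)$, and the rest on $|x|=\varepsilon/(1-\varepsilon^3)$. Then $\kappa\int|x|\,d\xi=1-\varepsilon^2+\kappa\varepsilon$, so (2.2) holds for small $\varepsilon$.

Take a bounded $J_1$ with $\int J_1=0$ and $\int J_1\phi=1$. Use $\operatorname{sign}(x)s(t)$ at the outer points and $\varepsilon\operatorname{sign}(x)J_1(t)$ at the inner points. This function is feasible for small $\varepsilon$, so

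$$V_0\le\varepsilon^3+\varepsilon^2\int J_1^2 .$$

Now let $kJ$ be any feasible product. Normalize it so that $\operatorname{ess\,sup}|J|=1$, $|k|\le1$ and $\int J\phi>0$. If $\bar k$ is the mean of $|k|$ at the inner points, then

$$1\le\Big(\frac{1-\varepsilon^2}{\kappa}+\varepsilon\bar k\Big)\int J\phi,\qquad \int J\phi\le\kappa .$$

Hence $\bar k\ge\varepsilon/\kappa$ and $\int J\phi\ge\kappa-O(\varepsilon)$. The latter gives $\int(1-|J|)|\phi-m|=O(\varepsilon)$, so $\int J^2\to1$ uniformly over feasible products. Thus $V_1\ge(1-o(1))\varepsilon^2/\kappa^2$. Let $\varepsilon\to0$, and then let $\int J_1^2$ decrease to $1/I(G)$. □

The factor is $\pi/2$ for normal errors and $4/3$ for logistic errors. It is unbounded over the strongly unimodal densities proportional to $\exp(-|y|^r)$, since $I(G)\sim r$ and $\kappa\to1$ as $r\to\infty$. For each of these error laws and four-point designs, the smaller variance $V_0$ is attained by the dispersion of Theorem 1.

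## References

Carroll, R.J. and A.H. Welsh (1988), A note on asymmetry and robustness in linear regression, *Amer. Statist.* **42**, 285–287.

Chang, W.H., J.W. McKean, J.D. Naranjo and S.J. Sheather (1999), High-breakdown rank regression, *J. Amer. Statist. Assoc.* **94**, 205–219.

Feng, O.Y., Y.-C. Kao, M. Xu and R.J. Samworth (2024), Optimal convex M-estimation via score matching, arXiv:2403.16688.

Hájek, J. and Z. Šidák (1967), *Theory of Rank Tests* (Academic Press, New York).

Hampel, F.R., E.M. Ronchetti, P.J. Rousseeuw and W.A. Stahel (1986), *Robust Statistics: The Approach Based on Influence Functions* (Wiley, New York).

Hjort, N.L. and D. Pollard (1993), Asymptotics for minimisers of convex processes, Statistical Research Report, Univ. of Oslo.

Jaeckel, L.A. (1972), Estimating regression coefficients by minimizing the dispersion of the residuals, *Ann. Math. Statist.* **43**, 1449–1458.

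Naranjo, J.D. and T.P. Hettmansperger (1994), Bounded influence rank regression, *J. Roy. Statist. Soc. Ser. B* **56**, 209–220.

Rockafellar, R.T. (1970), *Convex Analysis* (Princeton Univ. Press, Princeton, NJ).

Shen, L.Z. (1995), On optimal B-robust influence functions in semiparametric models, *Ann. Statist.* **23**, 968–989.

Sievers, G.L. (1983), A weighted dispersion function for estimation in linear models, *Comm. Statist. Theory Methods* **12**, 1161–1179.

Tu, J., S. Wu, Y. Zhang and W.-X. Zhou (2026), Generalized rank regression, arXiv:2605.23318.

Wang, Y. and D. Wiens (1992), Optimal, robust R-estimators and test statistics in the linear model, *Statist. Probab. Lett.* **14**, 179–188.

Wiens, D. and J. Zhou (1994), Bounded-influence rank estimation in the linear model, *Canad. J. Statist.* **22**, 233–245.
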